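# Lower bounds for mini-batch semi-stochastic gradient descent with predetermined or Barzilai–Borwein step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a tuned constant step size, mini-batch semi-stochastic gradient descent (mS2GD) halves the error on a strongly convex sum of $n$ terms with $O(\kappa)$ component gradients, where $\kappa\ge n$ is the condition number. Momentum methods need about $\sqrt{n\kappa}$. We ask how much of this gap the choice of step sizes can close. We prove that every predetermined sequence of positive step sizes, combined with any mini-batch sizes and epoch lengths fixed or drawn before the run, needs $n^{1-\theta}\kappa^{\theta-o(1)}$ component gradients to halve the expected error in the worst case over all dimensions. Here $\theta=\log 2/\log(1+\sqrt2)\approx0.786$. An explicit schedule shows that the bound is sharp up to the factor $\kappa^{o(1)}$. We also study rules that adaptively choose one step size per epoch, such as the Barzilai–Borwein rule. If $\kappa\ge24$, the mini-batch is not the whole data set, and the maximal epoch length is at least $2\log_2(n\kappa)$, then every such rule needs $\Omega(\kappa\log(1/\epsilon))$ component gradients to reach expected relative error $\epsilon$ on one two-dimensional quadratic.

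**Keywords:** Stochastic optimization; Mini batches; Variance reduction; Barzilai–Borwein method; Lower bounds

## 1. Introduction

Training a model on $n$ examples usually means minimizing an average of $n$ losses plus a regularizer. A full gradient costs a pass over the data, whereas a sampled gradient is cheap but noisy. Variance-reduced methods such as SVRG [1,2] and its mini-batch form mS2GD [3] use both. With a tuned constant step size they reach accuracy $\epsilon$ with $O((n+\kappa)\log(1/\epsilon))$ component gradients. Momentum replaces $\kappa$ by $\sqrt{n\kappa}$ [4], which is essentially optimal for first-order methods [5]. Much effort has gone into keeping the plain update and choosing its step size better. How far can this take us from $\kappa$ towards $\sqrt{n\kappa}$?

Two lines of work bear on this question. Tan et al. [7] computed the step size of SVRG once per epoch by the Barzilai–Borwein (BB) formula [6]. Yang et al. [8] carried this rule over to mS2GD and nonsmooth objectives, and reported that it can outperform the best constant step size. Li et al. [9] combined it with averaging and varying epoch lengths. None of these papers gives a bound below $n+\kappa$.

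In the deterministic setting, Altschuler and Parrilo [10] showed that the silver step size schedule lowers the iteration count of gradient descent from order $\kappa$ to order $\kappa^\theta$, where

$$\rho=1+\sqrt2,\qquad \theta=\log 2/\log\rho\approx0.786 .$$

Bok and Altschuler [11] extended this to proximal gradient descent. Ye and Liu [12,13] proved that the exponent is optimal for predetermined step sizes; see also Jeong and Hong [14]. Long steps for stochastic gradients without variance reduction are studied in [15,16].

For mS2GD these results give lower bounds of order $\sqrt{n\kappa}$ and, by taking identical components, $\kappa^{\theta-o(1)}$. They leave open whether the many cheap inner iterations can be used for long steps. In particular, for $n\ge\kappa^{0.58}$ they do not exclude that step sizes alone match momentum.

In this paper we settle the question, up to a factor $\kappa^{o(1)}$, for predetermined positive step sizes. Our main result is that halving the expected error in every dimension costs $n^{1-\theta}\kappa^{\theta-o(1)}$ component gradients, however the mini-batch sizes and epoch lengths are scheduled in advance. The key step shows that sampling noise allows only $O(\log\kappa)$ long steps per pass over the data, on average. We give a schedule that attains the bound. The same noise mechanism shows that, for $\kappa\ge n$, proper mini-batches and epochs of at least logarithmic length, no rule of BB type improves on a tuned constant step size by more than a constant factor in the worst case.

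Section 2 describes the algorithms. Section 3 states the results, Section 4 compares them with known bounds, and Section 5 concludes. The proofs are in Appendix A.

## 2. Algorithm

### 2.1. Problem statement

We consider

$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w),\tag{1}$$

where $R$ is proper, closed and convex. We write $w_*$ for the minimizer, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{prox}_R(z)=\arg\min_w\{\frac12\|w-z\|^2+R(w)\}$.

### 2.2. mS2GD

Each epoch of mS2GD stores the current point as a reference $\widetilde w$ and evaluates $\nabla F(\widetilde w)$. Algorithm 1 numbers the inner iterations consecutively across epochs.

**Algorithm 1** mS2GD with varying parameters.

> **Input:** $w_0$; step sizes $\eta_0,\dots,\eta_{T-1}>0$; mini-batch sizes $b_t\in\{1,\dots,n\}$; a set $\mathcal E\ni0$ of iterations at which epochs begin.
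>
> **For** $t=0,\dots,T-1$:
>
> 1. If $t\in\mathcal E$, set $\widetilde w=w_t$ and compute $\nabla F(\widetilde w)$.
> 2. Draw a fresh, uniformly random subset $I_t\subset\{1,\dots,n\}$ of size $b_t$.
> 3. Set $G_t=\frac1{b_t}\sum_{i\in I_t}[\nabla f_i(w_t)-\nabla f_i(\widetilde w)]+\nabla F(\widetilde w)$.
> 4. Set $w_{t+1}=\operatorname{prox}_{\eta_tR}(w_t-\eta_tG_t)$.

The *work* is $\mathcal W=n|\mathcal E|+\sum_tb_t$, and $W=\mathbb E\mathcal W$. Charging $2b_t$ per iteration would change it by at most a factor of two.

### 2.3. Barzilai–Borwein update step and other epoch rules

In the original method, $b_t=b$, and epoch $s$ has a length $t_s$ drawn uniformly from $\{1,\dots,m\}$. Let $\widetilde w_s$ be its reference point. Throughout this epoch, mS2GD-BB [8] uses the step size

$$\frac bm\cdot\frac{\|\widetilde w_s-\widetilde w_{s-1}\|^2}{\langle\widetilde w_s-\widetilde w_{s-1},\,g_s-g_{s-1}\rangle},\qquad g_s\in\partial P(\widetilde w_s).$$

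An *epoch rule* is any way of choosing one positive step size for each epoch of this method, before the length and the mini-batches of that epoch are drawn. It may be randomized, use the whole past, and know the functions $f_i$.

### 2.4. mS2GD with a predetermined schedule

A *schedule* consists of deterministic $T,\eta_0,\dots,\eta_{T-1}$ and a *pattern* $(\mathcal E,b_0,\dots,b_{T-1})$. The pattern may be random, with any distribution, and is drawn before the run. A schedule may depend on $n$ and on the constants $L,\mu$ below, but not otherwise on the problem or on $w_0$. Constant, diminishing, cyclic and silver step sizes are all allowed, as are growing mini-batches, random epoch lengths and loopless SVRG [19].

The following schedules will show that our lower bound is sharp. The schedule $\mathcal S_0$ has $n$ iterations with $b_t=1$ and $\eta_t=1/(100L)$. An epoch begins at $t=0$, and at each $t\in\{1,\dots,n-1\}$ independently with probability

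$$p_t=1-\frac{(t-1)(n-t)}{(t+1)(n-t+8)}.\tag{2}$$

Put $A_k=\rho^kn/(100L)$. The schedule $\mathcal S_{k+1}$ runs $\mathcal S_k$, then an epoch of one iteration with step size $A_k/\rho$, and then an independent copy of $\mathcal S_k$.

## 3. Analysis

### 3.1. Assumptions

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** $P$ is $\mu$-strongly convex.

Let $\kappa=L/\mu$. Our lower bounds need only the smaller class $\mathcal P(n,L,\mu)$ of problems, in any dimension, with $R\equiv0$ and with every $f_i$ both $L$-smooth and $\mu$-strongly convex. We use two measures of progress:

$$\mathbb E\|w_T-w_*\|^2\le\tfrac12\|w_0-w_*\|^2,\tag{3}$$

$$\mathbb E[P(w_T)-P(w_*)]\le\tfrac12[P(w_0)-P(w_*)].\tag{4}$$

### 3.2. Main result

**Theorem 1.** *For every $\delta>0$ there is $c_\delta>0$ with the following property. Let $\kappa\ge n\ge1$. If a schedule achieves (3) for every problem in $\mathcal P(n,L,\mu)$ and every $w_0$, then*

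$$W\ge c_\delta\,n^{1-\theta}\kappa^{\theta-\delta}.$$

*The same holds with (4) in place of (3).*

The bound is attained up to the factor $\kappa^{\delta}$, even with a nonsmooth regularizer.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\kappa\ge n\ge2$, and let $k=\lceil\log_\rho(200\kappa/n)\rceil$. Then $\mathcal S_k$ achieves (3) and (4) with $W=O(n^{1-\theta}\kappa^\theta\log n)$.*

Theorem 1 does not apply to adaptive step sizes. For epoch rules we have a stronger bound.

**Theorem 3.** *Let $n\ge2$, $\kappa\ge24$, $1\le b<n$ and $m\ge2\log_2(n\kappa)$. There are a two-dimensional quadratic problem in $\mathcal P(n,L,\mu)$ and a point $\widetilde w_0\ne w_*$ such that every epoch rule satisfies, for all $s$,*

$$\mathbb E[P(\widetilde w_s)-P(w_*)]\ge e^{-48ms/\kappa}\,[P(\widetilde w_0)-P(w_*)].$$

**Proof.** The three theorems are proved in Appendix A. □

### 3.3. Complexity analysis

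Let $2\le n\le\kappa$. By Theorems 1 and 2, the least work with which a schedule can guarantee expected relative error $\epsilon\le1/2$ lies between

$$n^{1-\theta}\kappa^{\theta-o(1)}\qquad\text{and}\qquad O\big(n^{1-\theta}\kappa^\theta\log n\,\log(1/\epsilon)\big).$$

It therefore equals $n^{1-\theta}\kappa^{\theta+o(1)}$ whenever $1/\epsilon$ is at most polynomial in $\kappa$.

Theorem 1 also covers the merely convex case. Suppose a schedule guarantees $\mathbb E[P(w_T)-P(w_*)]\le\epsilon L\|w_0-w_*\|^2$ under Assumption 1, with $\epsilon\le1/(4n)$. Then it achieves (3) on $\mathcal P(n,L,4\epsilon L)$, so $W\ge n^{1-\theta}\epsilon^{-\theta+o(1)}$.

An epoch in Section 2.3 has expected work $n+b(m+1)/2$. Under the hypotheses of Theorem 3, an epoch rule thus needs expected work at least

$$\frac1{48}\Big(\frac nm+\frac b2\Big)\kappa\log\frac1\epsilon$$

to reach expected relative error $\epsilon$. For $\kappa\ge n$, this is at least a constant multiple of the cost of tuned mS2GD with $b=1$.

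Theorem 3 also shows that the rate stated in [8, Theorem 1] cannot hold for all mini-batch sizes. For $b=n-1$, $m\approx10\kappa/(n-1)$ and large $n$, that rate is about $2/3$ per epoch. For large $\kappa$, Theorem 3 bounds it below by about $e^{-480/(n-1)}$. The proof in [8] replaces the step size by an upper bound in a term that has a negative sign.

## 4. Comparison with other algorithms

Our results concern the worst case, and we report no experiments. Table 1 lists the work needed to halve the expected error when $\kappa\ge n$, ignoring factors $\kappa^{o(1)}$.

**Table 1.** Worst-case work.

| Method | Work | At $n=\sqrt\kappa$ | Upper bound | Lower bound |
|---|---|---|---|---|
| mS2GD, best epoch rule ($b,m$ as in Theorem 3) | $\kappa$ | $\kappa$ | [3] | Theorem 3 |
| mS2GD, best schedule | $n^{0.214}\kappa^{0.786}$ | $\kappa^{0.893}$ | Theorem 2 | Theorem 1 |
| Best first-order method | $\sqrt{n\kappa}$ | $\kappa^{0.75}$ | [4] | [5] |

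For $n=\kappa^a$ with $0<a<1$, the three rows are separated by powers of $\kappa$. In this range Theorem 1 also exceeds both earlier lower bounds, $\sqrt{n\kappa}$ and $\kappa^\theta$, by a power of $\kappa$.

## 5. Conclusion

We have determined the exponents of $n$ and $\kappa$ in the dimension-free complexity of mS2GD with predetermined positive step sizes. Such step sizes cannot replace momentum. Epoch rules, including the BB rule, give no worst-case acceleration under the hypotheses of Theorem 3.

Two questions remain. We have not shown that the bound of Theorem 1 must be multiplied by $\log(1/\epsilon)$ at very high accuracy. We have also not treated step sizes that are random or adaptive at every iteration. For gradient descent on convex functions these can beat the silver exponent [17,18], so the answer may differ there.

## Appendix A.

In Sections A1–A3 we rescale the functions and step sizes so that $L=3$ and $\mu=3/\kappa$. The letter $C$ denotes absolute constants.

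Lemmas 1 and 2 are the new part of the proof of Theorem 1. They show that a successful schedule consists of few arbitrary steps separated by short runs. Lemmas 3–5 exploit this structure. Their checkpoint method, the bending of the trajectory along a circular arc, and the extremal argument over schedules come from Ye and Liu [12] and the work cited there; see [13] for strongly convex gradient descent. We prove in full the versions we need, in which a run may contain any number of iterations.

### A1. Technical results

We use the standard variance formula for sampling without replacement. If $y_1,\dots,y_n$ have mean $\bar y$ and $I$ is a uniform subset of size $b$, then

$$\mathbb E\Big(\frac1b\sum_{i\in I}y_i-\bar y\Big)^2=\frac{\alpha(b)}n\sum_{i=1}^n(y_i-\bar y)^2,\qquad\alpha(b)=\frac{n-b}{b(n-1)}.\tag{A.1}$$

Put $\Gamma=\sum_t\min\{\mu\eta_t,1\}$. If $N$ iterations are *marked*, the others form $N+1$ consecutive, possibly empty, *runs*. The *length* of a set of iterations is the sum of its step sizes.

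**Lemma 1 (Noise limits long steps).** *Let $n\mu\le1$, and let a schedule achieve (3) on $\mathcal P(n,3,\mu)$. Then one can mark $N$ iterations so that every run has length at most $2n$ and*

$$N+1\le C\,(W/n+\Gamma)\log\kappa.$$

**Proof.** If $n\le3$, mark every iteration and use $T\le W$. Assume $n\ge4$.

*The problem.* The mean of $\log|1-\eta\lambda|$ over $\lambda\in[2\mu,3\mu]$ is at least $-6\mu\eta$ when $\mu\eta\le1/6$. Otherwise it is at least $-2/(\mu\eta)\ge-12$, because $\int_0^2\log|1-u|\,du=-2$. In both cases it is at least $-72\min\{\mu\eta,1\}$. Hence some $\lambda\in[2\mu,3\mu]$ satisfies

$$\prod_t(1-\eta_t\lambda)^2\ge e^{-144\Gamma}.\tag{A.2}$$

Put $\omega^2=n(\lambda-\mu)/2\in[2\mu,1]$. For $w=(x,z)$ define

$$f_1=\tfrac\mu2\|w\|^2+\tfrac12(z+\omega x)^2,\qquad f_2=\tfrac\mu2\|w\|^2+\tfrac12(z-\omega x)^2,$$

and $f_i=\frac\mu2\|w\|^2$ for $i\ge3$. This problem lies in $\mathcal P(n,3,\mu)$. The Hessian of $F$ is $\operatorname{diag}(\lambda,\lambda')$, with $\lambda'=\mu+2/n\le3/n$. Start from $w_0=(1,0)$.

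Let $u_t$ be the expectation of $x_t^2$ given the pattern. By (3), the mean of $u_T+\mathcal W/W$ is at most $3/2$. Fix a pattern with $u_T\le3/2$ and $\mathcal W\le3W/2$. All remaining expectations are over the mini-batches.

The error $G_t-\nabla F(w_t)$ has conditional mean zero, so always

$$u_{t+1}\ge(1-\eta_t\lambda)^2u_t.\tag{A.3}$$

If $b_t\le n/2$, then $\alpha(b_t)\ge1/(2b_t)$. By (A.1) and $n\ge4$, the $x$- and $z$-components of the error then have conditional variances at least

$$\frac{\omega^2(z_t-\tilde z)^2}{2b_tn}\qquad\text{and}\qquad\frac{(z_t-\tilde z)^2+\omega^2(x_t-\tilde x)^2}{2b_tn},\tag{A.4}$$

respectively, where $\widetilde w=(\tilde x,\tilde z)$.

*The marking.* Call an interval of iterations *regular* if it lies in one epoch, has $\sum b_t\le n/2$, and has length at most $1/(6\mu)$. Partition the iterations from left to right into *windows*. Each window is the longest regular interval available, or a single iteration if there is none.

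Give iteration $t$ the weight $\mathbf 1_{t\in\mathcal E}+2b_t/n+6\min\{\mu\eta_t,1\}$. Every window but the last, together with the iteration after it, has weight at least one. So the number $J$ of windows satisfies

$$J\le1+4\mathcal W/n+12\Gamma.\tag{A.5}$$

Let $a_t=\eta_t^2/(2b_tn)$. Split each regular window from left to right into *groups*, closing a group as soon as its sum of $a_t$ reaches $2$. A remainder with smaller sum may be left. Every group has length at least $1$ and satisfies $\prod(1+a_t/2)\ge2$.

Mark the last iteration of every group and of every window. A nonempty run then has $\sum a_t<2$ and $\sum b_t\le n/2$. By the Cauchy–Schwarz inequality, its squared length is at most $(\sum\eta_t^2/b_t)(\sum b_t)\le2n^2$. It remains to count the groups.

*Amplification in one window.* Consider a regular window $t_0\le t<t_1$ with $K\ge4$ groups. Let $\mathbb E_0$ denote expectation given the mini-batches before $t_0$. The reference point is constant on the window and is determined by these mini-batches. We have $\mathbb E_0x_t=m_tx_{t_0}$, where

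$$m_t=\prod_{t_0\le s<t}(1-\eta_s\lambda)\in[\tfrac12,1].$$

Take $t$ in the first group and $t'$ in the third. The second group lies between them, so $m_t-m_{t'}\ge\lambda/2\ge\mu$. Jensen's inequality gives

$$\mathbb E(x_t-\tilde x)^2+\mathbb E(x_{t'}-\tilde x)^2\ge\tfrac12(m_t-m_{t'})^2u_{t_0}\ge\tfrac12\mu^2u_{t_0}.$$

Hence $\mathbb E(x_t-\tilde x)^2\ge\mu^2u_{t_0}/4$ throughout at least one of these two groups.

Put $V_t=\mathbb E(z_t-\mathbb E_0z_t)^2$, which is at most $\mathbb E(z_t-\tilde z)^2$. By (A.4),

$$V_{t+1}\ge[(1-\eta_t\lambda')^2+a_t]V_t+a_t\omega^2\,\mathbb E(x_t-\tilde x)^2,\tag{A.6}$$

$$u_{t+1}\ge(1-\eta_t\lambda)^2u_t+a_t\omega^2V_t.\tag{A.7}$$

Let $q_t=36b_t/n$ and $y=\eta_t\lambda'$. Then $a_t/2\ge y^2/q_t$ and $(1-y)^2+y^2/q_t\ge1/(1+q_t)$. The bracket in (A.6) is therefore at least $(1+a_t/2)/(1+q_t)$. Thus $\widehat V_t=V_t\prod_{t_0\le s<t}(1+q_s)$ satisfies

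$$\widehat V_{t+1}\ge(1+a_t/2)\widehat V_t+a_t\omega^2\,\mathbb E(x_t-\tilde x)^2,\qquad V_t\ge e^{-18}\widehat V_t.$$

After three groups, $\widehat V_t\ge\omega^2\mu^2u_{t_0}/2$, and each further group at least doubles it. Throughout group $K$ we therefore have $V_t\ge e^{-18}2^{K-5}\omega^2\mu^2u_{t_0}$.

Now sum the last term of (A.7) over group $K$. The factors $(1-\eta_t\lambda)^2$ remaining in the window have product at least $1/4$. Since $\omega^4\ge4\mu^2$,

$$u_{t_1}\ge e^{-18}2^{K-6}\omega^4\mu^2u_{t_0}\ge e^{-21}\mu^42^Ku_{t_0}.$$

*All windows.* It follows that every window with $K$ groups satisfies

$$u_{t_1}\ge e^{-21}\mu^42^K\,u_{t_0}\prod_{t_0\le t<t_1}(1-\eta_t\lambda)^2.$$

For $K\ge4$ this holds because the product is at most one. For $K<4$, including irregular windows, where $K=0$, it follows from (A.3).

Let $K_{\rm tot}$ be the total number of groups. Multiplying over the windows and using (A.2) gives

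$$\tfrac32\ge u_T\ge2^{K_{\rm tot}}(e^{-21}\mu^4)^Je^{-144\Gamma}.$$

So $K_{\rm tot}\le C(J\log\kappa+\Gamma)$. The lemma follows from $N\le K_{\rm tot}+J$, (A.5) and $W\ge n$. □

**Lemma 2.** *Let a schedule achieve (3) on $\mathcal P(n,3,\mu)$, and let $N$ iterations be marked so that every run has length at most $2n$. If $\Lambda=\log(1/(2n\mu))\ge6$, then $\Gamma\le C(N+1)/\Lambda^2$.*

**Proof.** Taking every $f_i(w)=\lambda w^2/2$ shows that $\sum_t\log|1-\eta_t\lambda|\le0$ for $\lambda\in[\mu,3]$. Integrate this against $d\lambda/\lambda$ over $[\mu,1/(4n)]$.

An unmarked step has $\eta_t\lambda\le1/2$, so it contributes at least $-\eta_t/(2n)$. Each run thus contributes at least $-1$. For a marked step, the negative part of the integrand contributes at least

$$\int_0^2\log|1-u|\,\frac{du}u=-\frac{\pi^2}4>-3.$$

If $\eta_t\ge2ne^{\Lambda/2}$, the subinterval $[e^{-\Lambda/4}/(2n),\,1/(4n)]$ contributes at least $(\Lambda/4-\log2)^2\ge\Lambda^2/64$. Hence at most $256(N+1)/\Lambda^2$ steps are that large. The other marked steps and the runs add at most $(2N+1)e^{-\Lambda/2}$ to $\Gamma$. □

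For the next two lemmas, fix $\vartheta\in[\frac12,\theta)$ and $\gamma\in(0,1]$ with

$$1/\gamma\le2\theta/\vartheta-1.\tag{A.8}$$

**Lemma 3.** *If $x,y>0$ and $x+y+xy/\gamma\ge1$, then $x^\vartheta+y^\vartheta\ge1$.*

**Proof.** Let $p=1/\theta$ and $\phi(t)=\log(1+t^p)+\log(1+(1-t)^p)$. For $0\le u<\frac12$, the derivative $\phi'(\frac12-u)$ has the sign of

$$2u+(\tfrac12+u)^{1-p}-(\tfrac12-u)^{1-p}.$$

This function of $u$ is concave and vanishes at $0$. So on $(0,\frac12)$ the sign of $\phi'$ can change only from negative to positive. Since $\phi(0)=\phi(\frac12)=\log2$ and $\phi(t)=\phi(1-t)$, we get $\phi\le\log2$ on $[0,1]$. In other words, $X=t^p$ and $Y=(1-t)^p$ satisfy $X+Y+XY\le1$.

Suppose $x^\vartheta+y^\vartheta<1$. Increase $x$ until $x^\vartheta=t$ and $y^\vartheta=1-t$ for some $t$. Then $x+y+xy/\gamma>1$. With $r=\theta/\vartheta\in(1,2)$ we have

$$x=X^r\le X(1-Y)^{r-1}\le X-(r-1)XY,$$

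and similarly for $y$. Also $xy\le XY$. By (A.8), $x+y+xy/\gamma\le X+Y+XY\le1$, a contradiction. □

Consider a sequence $\tau_0,\beta_1,\tau_1,\dots,\beta_N,\tau_N$ with $\tau_j>0$ and $\beta_j\ge0$. Deleting the entries $\beta_j$ with $j\in S$ leaves $|S|+1$ *gaps*. Let $\bar s_1,\dots,\bar s_{|S|+1}$ be their sums, and define

$$U_S=\frac{\prod_i\bar s_i}{\prod_{j\in S}\gamma\beta_j}\in(0,\infty],\qquad U=\min_{S\subset\{1,\dots,N\}}U_S.$$

Call $S$ *optimal* if $U_S=U$. Each gap of an optimal set, viewed as a sequence on its own, has $U$-value equal to its sum. Otherwise, enlarging $S$ inside that gap would lower $U_S$.

**Lemma 4.** *$U^\vartheta\le\sum_j\tau_j^\vartheta$.*

**Proof.** We use induction on $N$. The case $N=0$ is trivial. For $N=1$ we have $U\le\tau_0+\beta_1+\tau_1$ and $\gamma\beta_1U\le\tau_0\tau_1$, so Lemma 3 applies to $x=\tau_0/U$ and $y=\tau_1/U$.

Let $N\ge2$ and fix the $\tau_j$. The function $U$ is positive and continuous in $\beta\in[0,\infty)^N$. It tends to zero at infinity: along a subsequence on which each coordinate is bounded or diverges, take $S$ to be the set of diverging coordinates. We may therefore assume that $\beta$ maximizes $U$.

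We claim that some optimal set is neither empty nor full. There are three cases to exclude.

- If only the empty set is optimal, a small increase of $\beta_1$ increases $U$.
- If only the full set is optimal, a small decrease of $\beta_1$ increases $U$.
- If exactly these two are optimal, move $\beta_1$ and $\beta_2$ slightly apart, keeping their sum. This gives a maximizer at which only the empty set is optimal, which is the first case.

Take such an optimal set $S$. Each gap contains fewer than $N$ of the $\beta_j$. By induction, $\bar s_i^\vartheta$ is at most the sum of the $\tau_j^\vartheta$ in gap $i$. Now replace every gap by a single entry equal to its sum. This does not decrease $U$, and $|S|<N$. A second use of the induction hypothesis gives $U^\vartheta\le\sum_i\bar s_i^\vartheta\le\sum_j\tau_j^\vartheta$. □

**Lemma 5 (A hard function).** *Let $0<\zeta\le1/10$, and put*

$$\gamma=\frac1{1+13\zeta},\qquad c=\frac{10}\zeta e^{2/\zeta^3},\qquad B=\frac\zeta{4\mu}.$$

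*Select $k\ge0$ iterations, called checkpoints, with step sizes $\beta_i+2>2$. Let $s_1,\dots,s_{k+1}$ be the lengths of the gaps before, between and after them. Suppose that numbers $\bar s_i$ satisfy*

$$s_i+c\le\bar s_i\le B\quad(i\le k+1),\qquad\bar s_i\bar s_{i+1}\le3B\beta_i\quad(i\le k).\tag{A.9}$$

*Then there is a $3$-smooth, $\mu$-strongly convex function on $\mathbb R^{k+1}$, minimized at $0$, on which gradient descent with steps $\eta_t$, started at the first unit vector, satisfies*

$$\|w_T\|\ge(1-\zeta)\prod_{i=1}^k\frac{\gamma\beta_i}{\bar s_i}.$$

**Proof.** By (A.9), $\mu\bar s_i\le\zeta/4$, and in particular $\mu\le1/8$.

*A planar path for each gap.* Let gap $i\le k$ have steps $h_1,\dots,h_l$, with $l\ge0$. Set $v_l=u_l=(0,-1)$, and define backwards

$$u_{j-1}=\frac{v_j+h_j(\zeta,0)}{\|v_j+h_j(\zeta,0)\|},\qquad v_{j-1}=\frac{v_j+h_j(\zeta,0)+h_ju_{j-1}}{1-\mu h_j}.$$

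Then $v_j=\|v_j\|u_j$ and

$$v_j=v_{j-1}-h_j\big[(\zeta,0)+u_{j-1}+\mu v_{j-1}\big].\tag{A.10}$$

Write $v_j=(X_j,-Z_j)$ and $\sigma_j=h_{j+1}+\dots+h_l$. Both $X_j\ge0$ and $Z_j\ge1$ are nonincreasing in $j$. Since $\prod_j(1-\mu h_j)^{-1}\le1+\zeta$, we have $X_0\le(1+\zeta)^2s_i$ and $Z_j\le2(1+\sigma_j)$. Moreover,

$$\frac{X_{j-1}}{Z_{j-1}}=\frac{X_j+\zeta h_j}{Z_j}\ge\frac{X_j}{Z_j}+\frac\zeta2\log\frac{1+\sigma_{j-1}}{1+\sigma_j}.$$

Thus $X_j/Z_j\ge\frac\zeta2\log(1+\sigma_j)$. The second coordinate of $u_j$ therefore has absolute value at most $\zeta^2$ whenever $1+\sigma_j\ge e^{2/\zeta^3}$. This gives $Z_0\le2(e^{2/\zeta^3}+\zeta^2s_i)$. Writing $X^i,Z^i$ for the values $X_0,Z_0$ of gap $i$, we obtain

$$5Z^i/\zeta\le\bar s_i,\qquad X^i+5Z^i/\zeta\le\bar s_i/\gamma.\tag{A.11}$$

*Scales and thresholds.* Starting from $\ell_1=0$ and $D_1=1$, define

$$r_i=\frac{D_i}{X^i+5Z^i/\zeta},\qquad a_i=\frac{\ell_i}{r_i}+\frac{5Z^i}\zeta,$$

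$$\ell_{i+1}=(1+\mu)r_iZ^i,\qquad D_{i+1}=r_i\big[(1+\mu)(\beta_i+2)-1-\mu Z^i\big].$$

By (A.11), $\mu Z^i\le\zeta$ and $r_i\ge\gamma D_i/\bar s_i$. Hence

$$D_{i+1}\ge r_i\beta_i\ge D_i\,\gamma\beta_i/\bar s_i.\tag{A.12}$$

For $i\ge2$ it follows that $r_{i-1}/r_i\le\bar s_i/(\gamma\beta_{i-1})$. By (A.9) and (A.11),

$$\frac{\mu\ell_i}{r_i}\le(1+\mu)\frac{\zeta}{5\gamma}\cdot\frac{\mu\bar s_{i-1}\bar s_i}{\beta_{i-1}}\le\frac\zeta4.$$

Consequently $\mu a_i\le\zeta/2$ for every $i$.

*The function.* Let $\mathcal U$ be the set of unit vectors in $[0,\infty)\times(-\infty,0]$. Put $o_i=(\zeta-\mu a_i,\,-\mu Z^i)$ and

$$K_i=\{p\in\mathbb R^2:\ 0\le-p_2\le4p_1/\zeta,\ \ \langle u,p-o_i\rangle\le1\text{ for all }u\in\mathcal U\}.$$

This compact convex set contains $0$. It contains $o_i+\mathcal U$, because $\zeta-\mu a_i\ge\zeta/2$ and $\mu Z^i\le\zeta$. With any point $p$ it also contains $(p_1,0)$.

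The function $\psi_i(y)=\max_{p\in K_i}\{\langle p,y\rangle-\frac12\|p\|^2\}$ is convex and $1$-smooth, and its gradient is the projection onto $K_i$. Define

$$F_i(x)=r_i^2\,\psi_i\Big(\frac{(x_i,x_{i+1})}{r_i}-(a_i,Z^i)+o_i\Big),\qquad f(x)=\frac\mu2\|x\|^2+\sum_{i=1}^kF_i(x).$$

Each coordinate occurs in at most two of the $F_i$, so $f$ is $3$-smooth and $\mu$-strongly convex. With $y$ denoting the argument of $\psi_i$, we have three properties.

(a) If $x_i\le\ell_i$ and $x_{i+1}=0$, then $\nabla F_i=0$. Indeed, $y_1\le\zeta-5Z^i/\zeta$ and $y_2=-(1+\mu)Z^i$, so $\langle y,p\rangle\le0$ on $K_i$. In particular, $f$ is minimized at $0$.

(b) Always $\partial F_i/\partial x_{i+1}\le0$, with equality if $x_{i+1}\ge\ell_{i+1}$. In the latter case $y_2\ge0$, so replacing $p$ by $(p_1,0)$ cannot increase the distance to $y$.

(c) At $(x_i,x_{i+1})=r_i[v_j+(a_i,Z^i)]$, the gradient of $F_i+\frac\mu2\|x\|^2$ in these two coordinates is $r_i[(\zeta,0)+u_j+\mu v_j]$. Indeed, $y=o_i+\|v_j\|u_j$ with $\|v_j\|\ge1$, and this point projects to $o_i+u_j$.

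*The trajectory.* We claim that gap $i$ starts with $x_i=\ell_i+D_i$ and with all later coordinates zero. This is true for $i=1$.

If it is true for some $i\le k$, then $(x_i,x_{i+1})=r_i[v_0+(a_i,Z^i)]$. At every point $r_i[v_j+(a_i,Z^i)]$ we have $x_i\ge\ell_i$ and $x_{i+1}\le\ell_{i+1}$. By (b), the earlier terms do not affect coordinates $i,i+1,\dots$. By (a), the later terms have zero gradient. By (c) and (A.10), the iterates therefore pass through these points for $j=0,\dots,l$. The checkpoint then gives

$$x_{i+1}=r_i\big[Z^i-1+(1+\mu)(\beta_i+2)\big]=\ell_{i+1}+D_{i+1},$$

which proves the claim.

In the last gap, (b) shows that a step $h$ replaces $x_{k+1}$ by at least $(1-\mu h)x_{k+1}$. Its final value is thus at least $(1-\zeta)D_{k+1}$, and (A.12) completes the proof. □

### A2. Proof of Theorem 1

We may assume $\delta\le1/4$. Since $W\ge n$, the bound is immediate if $n\ge\kappa^{1-\delta}$, or if $\kappa$ is bounded in terms of $\delta$. So let $\kappa$ be large and $n<\kappa^{1-\delta}$. Then $n\mu\le1$ and $\Lambda\ge\max\{6,\frac\delta2\log\kappa\}$.

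Assume (3), and mark $N$ iterations as in Lemma 1. By Lemma 2,

$$N+1\le C\frac Wn\log\kappa+\frac{C(N+1)}{\delta^2\log\kappa}.$$

For large $\kappa$, this gives

$$N+1\le2C\,(W/n)\log\kappa.\tag{A.13}$$

Put $\vartheta=\theta-\delta/2$. Choose $\zeta=\zeta(\delta)\le1/10$ so that $\gamma=1/(1+13\zeta)$ satisfies (A.8), and take $c$ and $B$ from Lemma 5. Let $\tau=2n+c+2$. We claim that

$$(N+1)\tau^\vartheta>\tfrac1{10}(B/2)^\vartheta.\tag{A.14}$$

Suppose not. If the $j$th marked iteration has step size $\eta$, set $\beta_j=\max\{\eta-2,0\}$. Set $\tau_j=\tau$ for $j<N$, and $\tau_N=\tau+B/2$. Then $\sum_j\tau_j^\vartheta\le1.1\,(B/2)^\vartheta$.

Let $S$ be optimal for this sequence. Lemma 4, applied to the whole sequence and to each gap, shows that $U$ and all $\bar s_i$ are at most $1.21\,B/2<B$. Use the iterations in $S$ as checkpoints and renumber their entries as $\beta_1,\dots,\beta_k$. These entries are positive because $U_S<\infty$.

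We check (A.9). The choice of $\tau$ ensures $s_i+c\le\bar s_i$. Removing a checkpoint from $S$ cannot lower $U_S$, so

$$\bar s_i\bar s_{i+1}\le\gamma\beta_i(\bar s_i+\beta_i+\bar s_{i+1}).$$

If $\beta_i\le B$, the right side is at most $3B\beta_i$. If $\beta_i>B$, then $\bar s_i\bar s_{i+1}\le B^2\le B\beta_i$.

Let every component equal the function of Lemma 5. Then $G_t=\nabla F(w_t)$ for every pattern and every mini-batch, so mS2GD is gradient descent. Since $\bar s_{k+1}\ge B/2$,

$$\|w_T\|\ge(1-\zeta)\frac{\bar s_{k+1}}U\ge\frac{0.9}{1.21}>\frac1{\sqrt2}.$$

This contradicts (3) and proves (A.14).

Since $B=\zeta\kappa/12$, (A.13) and (A.14) give

$$W\ge c'_\delta\,\frac{n(\kappa/n)^{\theta-\delta/2}}{\log\kappa}\ge c_\delta\,n^{1-\theta}\kappa^{\theta-\delta}.$$

Finally, suppose that a schedule achieves (4). On $\mathcal P(n,L,\mu)$ we have $\frac\mu2\|w-w_*\|^2\le P(w)-P(w_*)\le\frac L2\|w-w_*\|^2$. Hence $\lceil\log_2(2\kappa)\rceil$ independent repetitions form a schedule that achieves (3). Apply the bound just proved with $\delta/2$. □

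### A3. Proof of Theorem 3

Choose $\sigma_i\in\{-1,0,1\}$ with sum zero and with at most one zero entry. For $w=(x,z)$ let

$$f_i(w)=\mu x^2+\sigma_i\sqrt\mu\,xz+z^2.$$

Since $\mu\le1$, each Hessian has eigenvalues in $[\mu,3]$. We have $P(w)=\mu x^2+z^2$. Start from $(1,0)$.

Condition on the reference point $(\tilde x,\tilde z)$ and the step size $\eta$ of an epoch. Number its iterates from zero, imagine that it runs for $m$ steps, and let $V_t$ be the variance of $z_t$. By (A.1),

$$\mathbb Ex_{t+1}^2=(1-2\mu\eta)^2\,\mathbb Ex_t^2+\eta^2\nu\,\mathbb E(z_t-\tilde z)^2,$$

$$V_{t+1}=(1-2\eta)^2V_t+\eta^2\nu\,\mathbb E(x_t-\tilde x)^2,$$

where $\nu=\mu\,\alpha(b)\frac1n\sum_i\sigma_i^2\ge\mu/(2n^2)$.

If $\eta\le2$, then for every $t\le m$,

$$\mathbb Ex_t^2\ge(1-12/\kappa)^{2m}\tilde x^2\ge e^{-48m/\kappa}\tilde x^2.$$

If $\eta>2$, we use $x_1-\tilde x=-2\mu\eta\tilde x$. This gives $V_2=4\eta^4\nu\mu^2\tilde x^2$ and $V_{m-1}\ge9^{m-3}V_2$. Therefore

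$$\mathbb Ex_m^2\ge\eta^2\nu V_{m-1}\ge\frac{64\,\mu^4\,9^{m-3}}{n^4}\tilde x^2\ge\frac{9^m}{(n\kappa)^4}\tilde x^2\ge m\tilde x^2,$$

because $9^m/m\ge4^m\ge(n\kappa)^4$. The epoch has length $m$ with probability $1/m$, so its output has $\mathbb Ex^2\ge\tilde x^2$.

In both cases, the output of the epoch satisfies $\mathbb Ex^2\ge e^{-48m/\kappa}\tilde x^2$. Iterating over the epochs and using $P(w)\ge\mu x^2$ proves the theorem. □

### A4. Proof of Theorem 2

We use an expected-value version of the concatenation arguments of [10,11,20,21]. Call a schedule an *$A$-block* if, from every starting point $x$, its output $y$ has a subgradient $g\in\partial P(y)$ such that

$$\mathbb E\Big[A\big(P(y)-P(z)\big)+\tfrac12\|y-z\|^2+\tfrac{A^2}2\|g\|^2\Big]\le\tfrac12\|x-z\|^2\tag{A.15}$$

for every fixed $z\in\operatorname{dom}P$.

**Lemma 6.** *Under Assumption 1, $\mathcal S_0$ is an $A_0$-block.*

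**Proof.** Let $\eta=1/(100L)$, and define

$$D_F(u,v)=F(u)-F(v)-\langle\nabla F(v),u-v\rangle,\qquad\Delta(u,v)=\frac1n\sum_i\|\nabla f_i(u)-\nabla f_i(v)\|^2.$$

Then $\Delta(u,v)\le2\Delta(u,z)+2\Delta(z,v)$. By [22, Theorem 2.1.5],

$$\|\nabla F(u)-\nabla F(v)\|^2\le\Delta(u,v)\le2LD_F(u,v).$$

In this proof, $\widetilde w_t$ is the reference point used at iteration $t$, and $\mathbb E_t$ conditions on everything up to its choice.

*One step.* Put $\xi=G_t-\nabla F(w_t)$, $d=(w_t-w_{t+1})/\eta$ and $e=\nabla F(w_{t+1})-\nabla F(w_t)$. Since $d-G_t\in\partial R(w_{t+1})$, we have $g_{t+1}:=d+e-\xi\in\partial P(w_{t+1})$ and

$$P(z)-P(w_{t+1})\ge\langle d-\xi,z-w_{t+1}\rangle+D_F(z,w_t)-D_F(w_{t+1},w_t).$$

Also $-\eta\langle d,e\rangle=D_F(w_{t+1},w_t)+D_F(w_t,w_{t+1})\ge D_F(w_{t+1},w_t)+\eta\|e\|^2$. Hence

$$\tfrac12\|g_{t+1}\|^2\le\tfrac12\|d\|^2-\langle d,\xi\rangle-D_F(w_{t+1},w_t)/\eta+\|\xi\|^2.$$

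Combine these two inequalities with weights $\eta$ and $\eta^2$. Using $\mathbb E_t\xi=0$, $\mathbb E_t\|\xi\|^2\le\Delta(w_t,\widetilde w_t)$ and $\eta/(2L)=50\eta^2$, we obtain

$$\mathbb E_t\Big[\eta\big(P(w_{t+1})-P(z)\big)+\tfrac12\|w_{t+1}-z\|^2+\tfrac{\eta^2}2\|g_{t+1}\|^2\Big]\le\tfrac12\|w_t-z\|^2+H_t(z),\tag{A.16}$$

where $H_t(z)=2\eta^2\Delta(\widetilde w_t,z)-48\eta^2\Delta(w_t,z)$.

*Backward induction.* Let $y=w_n$, $g=g_n$, $\lambda_t=(n-t)\eta$, and

$$Q_t(z)=\mathbb E_t\Big[\lambda_t\big(P(y)-P(z)\big)+\tfrac12\|y-z\|^2+\tfrac{\lambda_t^2}2\|g\|^2\Big]-\tfrac12\|w_t-z\|^2.$$

With $c_t=2\eta^2(t+1)(n-t)/n$, we claim that for all $z\in\operatorname{dom}P$,

$$Q_t(z)\le c_t\Delta(\widetilde w_t,z)-48\eta^2\Delta(w_t,z)-12\eta^2\sum_{t<s<n}\mathbb E_t\Delta(w_s,z).\tag{A.17}$$

For $t=n-1$ this is (A.16). Assume it for $t+1$. Write $j=n-t-1$, $\lambda=j\eta$, $w=w_{t+1}$, $Q=Q_{t+1}$ and $\bar y=\mathbb E_{t+1}y$. Jensen's inequality and $g_{t+1}\in\partial P(w)$ give, respectively,

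$$\mathbb E_{t+1}\big[\lambda(P(y)-P(w))+\lambda^2\|g\|^2\big]\le Q(w)+Q(\bar y),$$

$$\tfrac{\lambda^2}2\big(\mathbb E_{t+1}\|g\|^2-\|g_{t+1}\|^2\big)\le Q(w).$$

Expand $Q_t$ using $\lambda_t=\lambda+\eta$, and apply (A.16) and these two bounds. This yields

$$Q_t(z)\le H_t(z)+\mathbb E_t\Big[Q(z)+\frac{Q(w)+Q(\bar y)}j+\frac{Q(w)}{j^2}\Big].\tag{A.18}$$

Put $c=c_{t+1}$, and note that $c\le2\eta^2\min\{j,t+2\}$. The induction hypothesis gives $Q(w)\le c\Delta(\widetilde w_{t+1},w)$ and

$$Q(w)+Q(\bar y)\le c\Delta(\widetilde w_{t+1},w)+c\Delta(\widetilde w_{t+1},\bar y)-6j\eta^2\Delta(w,\bar y)\le3c\Delta(\widetilde w_{t+1},w).$$

So the two fractions in (A.18) sum to at most $(8c/j)[\Delta(\widetilde w_{t+1},z)+\Delta(w,z)]$.

The point $\widetilde w_{t+1}$ equals $w$ with probability $p_{t+1}$ and equals $\widetilde w_t$ otherwise. By (2), $(1+8/j)(1-p_{t+1})=t/(t+2)$. Bound $Q(z)$ in (A.18) by the induction hypothesis and collect terms. The coefficient of $\Delta(\widetilde w_t,z)$ is $2\eta^2+ct/(t+2)=c_t$. The coefficient of $\mathbb E_t\Delta(w,z)$ is

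$$c\Big(\frac2{t+2}+\frac{16}j\Big)-48\eta^2\le-12\eta^2.$$

This proves (A.17). Since $\widetilde w_0=w_0$ and $c_0=2\eta^2$, we get $Q_0(z)\le0$. □

**Lemma 7.** *Two independent $A$-blocks joined by a proximal full gradient step of size $h=A/\rho$ form a $\rho A$-block.*

**Proof.** Let the first block map $x$ to $y$, with subgradient $g$. Write the joining step as $x'=y-hp$, so that $p-\nabla F(y)\in\partial R(x')$. Monotonicity of $\partial R$ gives $\chi:=h\langle g-p,p\rangle\ge0$. Convexity of $F$, of $R$ and of the squared norm gives

$$P(z)\ge P(y)+\langle p,z-y\rangle-\chi,\qquad\|g\|^2\ge\|p\|^2+2\chi/h.\tag{A.19}$$

In particular,

$$h\big(P(y)-P(z)\big)+\tfrac12\|x'-z\|^2\le\tfrac12\|y-z\|^2+\tfrac{h^2}2\|p\|^2+h\chi.\tag{A.20}$$

Condition on the first block, and let the second map $x'$ to $y'$, with subgradient $g'$. Put $\bar y=\mathbb Ey'$ and $\varphi=\mathbb EP(y')-P(y)$. Add (A.15) for the second block at $z=y$ and at $z=\bar y$. By Jensen's inequality and (A.19),

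$$A\varphi+A^2\mathbb E\|g'\|^2\le h^2\|p\|^2+h\langle p,\bar y-y\rangle\le h^2\|p\|^2+h(\varphi+\chi).$$

Since $\rho(A-h)=A+h$, it follows that

$$(A+h)\varphi+\rho A^2\mathbb E\|g'\|^2\le\rho h^2\|p\|^2+A\chi.\tag{A.21}$$

Now add (A.15) for both blocks to the expectations of (A.20) and (A.21). Because $2A+h=\rho A$ and $1+2\rho=\rho^2$, the result is (A.15) for $\rho A$, $y'$ and $g'$, with the extra term

$$\mathbb E\big[\tfrac{A^2}2(\|p\|^2-\|g\|^2)+(A+h)\chi\big]$$

on the right. By (A.19), this term is at most $(A+h-\rho A)\,\mathbb E\chi\le0$. □

The first iteration of an epoch uses the full gradient. Lemmas 6 and 7 therefore show that $\mathcal S_k$ is an $A_k$-block. For the $k$ of Theorem 2, $A_k\ge2/\mu$. Taking $z=w_*$ in (A.15) and using $P(w)-P(w_*)\ge\frac\mu2\|w-w_*\|^2$ gives both (3) and (4).

By (2), $p_t\le2/(t+1)+8/(n-t+8)$, so $\mathcal S_0$ has expected work $O(n\log n)$. Hence $\mathcal S_k$ has expected work $O(2^kn\log n)$, and $2^k\le2(200\kappa/n)^\theta$. □
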